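# A Quasi-Polynomial Gap Between Generalized Resolution Search and Branch and Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posta, Ferland and Michelon extended Chvátal's Resolution Search to arbitrary discrete problems by requiring each nogood clause to maintain a path-like structure. We show that this requirement can make the method superpolynomially slower than Branch and Bound with the same predicates and the same fixed pruning test. We construct infeasible linear programs over subsets of $\{0,1\}^n$ that have Branch and Bound trees with at most $L$ leaves. On them, every run of the method, without restarts but with unlimited recycling of nogoods, makes $L^{\Omega(\log L/\log\log L)}$ oracle calls. This is nearly optimal: on any finite space, a tree with $L$ leaves can be turned into a run with at most $L^{(1+\log_2L)/2}$ iterations.

**Keywords.** Resolution Search, Branch and Bound, lower bounds, nogood recycling.

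## 1. Introduction and general concepts

We are concerned with exact methods for

$$\min\{f(x):x\in\mathcal X\},\tag{P}$$

where $\mathcal X$ is finite and $f(x)=+\infty$ for infeasible $x$. The elements of $\mathcal X$, feasible or not, are called solutions.

Chvátal [2] proposed Resolution Search for $\mathcal X=\{0,1\}^n$, and Hanafi and Glover [5] carried it over to mixed integer programs. Posta, Ferland and Michelon [8] then allowed arbitrary spaces and predicates. They ask each clause returned by the oracle *obstacle* to *maintain the path-like structure*, and under this hypothesis they prove termination within $|\mathcal X|$ iterations. They also suggest recycling discarded clauses through a short-term or long-term memory.

Resolution Search is offered as a more flexible alternative to Branch and Bound, and on the full cube it can indeed reproduce any Branch and Bound tree. We show that the generalization loses this property, and we determine the worst-case loss up to a factor $\log\log L$ in the exponent. Suppose that both methods use the same predicates and the same fixed pruning test, and that Branch and Bound has a tree with $L$ leaves. Logarithms are in base 2.

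- Some run of Resolution Search has at most $L^{(1+\log L)/2}$ iterations. For bounds on the variables of an integer box, $L^{\log 3}$ iterations suffice (Theorem 1).
- On certain subsets of the cube, with the usual 0-1 predicates and pruning by convex relaxation, every run makes $L^{\Omega(\log L/\log\log L)}$ calls to *obstacle* (Theorem 2, our main result). This holds even if every consequence of earlier nogoods is available free of charge. As in [8], there are no restarts, and a recycled clause must also maintain the path-like structure.
- If the hypothesis is weakened and predicates are marked in a prescribed order, termination is preserved and $L$ iterations suffice (Theorem 3).

The upper bounds concern runs guided by the given tree. They do not say how to find that tree.

We know of no published superpolynomial separation in this direction. The closest results concern other methods. Hwang and Mitchell [6] separate two branching schemes for constraint satisfaction. Buss et al. [1] characterize forms of clause learning without restarts by refinements of resolution. Vinyals et al. [10] show that the shape imposed on learned clauses by standard SAT solvers can turn linear proofs into quadratic ones. Our loss also comes from a restriction on the shape of clauses, but it occurs against plain tree search.

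### 1.1. Example

Let $\mathcal X=\{0,\dots,5\}^2$, and suppose that a tree reaches a leaf through the branches $x_1\le4$, $x_2\le2$, $x_1\le1$. The hypothesis of [8] says that each new predicate of a clause can be violated while all the others hold. Here the third predicate implies the first, so *obstacle* cannot return this description of the leaf at the first iteration.

It may return $\{x_2\le2,\ x_1\le1\}$ instead. The search then divides the space along these two predicates, including the part $x_1=5$, where they may be useless. Our construction forces such useless divisions and makes their costs multiply.

### 1.2. Definitions

We fix a set of predicates on $\mathcal X$, closed under the complement $\gamma\mapsto\bar\gamma$. Constant predicates play no part in the search and are omitted. A **clause** $C$ is a set of predicates. Its **cover** $X(C)$ is the set of solutions satisfying all of them.

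A comparison requires a common pruning test, since an unrestricted *obstacle* could solve (P) in one call. We therefore fix a collection of **fathomed** subsets of $\mathcal X$, closed under taking subsets. These are the sets that the bounding procedure can discard directly. A fixed collection describes the situation where (P) is infeasible or an optimal incumbent is already known.

**Definition 1.** A **tree** is a binary tree whose two branches at each node carry complementary predicates. It **closes** $Y\subseteq\mathcal X$ if $Y\cap X(C)$ is fathomed for the clause $C$ of every root-to-leaf path. A **Branch and Bound tree** is a tree that closes $\mathcal X$.

**Definition 2.** A set $B$ of predicates, disjoint from a clause $U$, is **independent over** $U$ if

1. $X(U\cup B)\ne\emptyset$, and
2. $X(U\cup(B\setminus\{\gamma\})\cup\{\bar\gamma\})\neq\emptyset$ for every $\gamma\in B$.

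A clause $S$ is **admissible** for $U$ if $S\setminus U$ is independent over $U$.

These are the conditions placed on the nogood clauses of *obstacle* in [8, Section 4]. The second is the path-like condition [8, Definition 7]. Subsets of independent sets are independent.

## 2. Outline of a run of Resolution Search

The procedure of [8, Section 5] keeps a family $[C_1,\dots,C_m]$ of clauses with marked predicates $\mu_i\in C_i$. It can be written as follows.

**Procedure** *ResolutionSearch*:

> **Step 0.** Set $m=0$ and $U_0=\emptyset$.
>
> **Step 1.** Obtain a clause $S$ admissible for $U_m$, and set $R=S$.
>
> **Step 2.1.** If $S\not\subseteq U_m$, set $k=m+1$.
>
> **Step 2.2.** Otherwise, for $i=m,\dots,1$, replace $R$ by $(R\setminus\{\bar\mu_i\})\cup(C_i\setminus\{\mu_i\})$ whenever $\bar\mu_i\in R$. Take the least $k$ with $R\subseteq U_k$, and stop if $k=0$.
>
> **Step 3.** Set $m=k$ and $C_k=R$. Choose $\mu_k\in R\setminus U_{k-1}$, set $U_k=U_{k-1}\cup(R\setminus\{\mu_k\})\cup\{\bar\mu_k\}$, and go to Step 1.

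There are two ways of performing Step 1. In a **call**, $X(S)$ must be fathomed. In a **recall**, $X(S)$ must lie in the union of the covers obtained in earlier calls. Recalls include the recycling of [8, Section 6], with a memory of any size. A **run** is any execution of the procedure.

**Definition 3.** The **level** of an iteration is the value of $m$ in Step 1. Its **context** is $U_m$ and its **block** is $S\setminus U_m$. The **parent** of an iteration of level $m\ge1$ is the latest earlier iteration of level $m-1$.

The level rises by at most one at a time. Hence the iterations form a tree rooted at the first iteration, and each subtree consists of consecutive iterations.

**Proposition 1.** *Let iteration $t$ have context $U$, block $B$ and children $t_1<\dots<t_r$.*

*(a) If $B=\emptyset$ then $r=0$. Otherwise there are sets $B_1=B,B_2,\dots,B_r$ and predicates $\nu_j\in B_j$ such that $B_{j+1}\subseteq B_j\setminus\{\nu_j\}$ and the context of $t_j$ is $U\cup(B_j\setminus\{\nu_j\})\cup\{\bar\nu_j\}$.*

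*(b) Every solution in $X(U\cup B_j)$ is covered by a call made before $t_j$.*

*(c) The run has at most $|\mathcal X|$ iterations. Every solution in $X(U)$ is covered by a call made no later than the last iteration in the subtree of $t$.*

PROOF. We first check that $X(U_{j-1}\cup C_j)\neq\emptyset$ holds at all times for all $j\le m$. Step 2.1 preserves this by admissibility.

In Step 2.2, $R$ stays inside $U_m$. For $j\ge i$, the set $C_i\setminus\{\mu_i\}$ cannot contain $\bar\mu_j$, because this set and $\mu_j$ both lie in $U_{j-1}\cup C_j$. Hence the final $R$ contains no $\bar\mu_j$. If $k\ge1$, it follows that

$$R\setminus U_{k-1}\subseteq (C_k\setminus U_{k-1})\setminus\{\mu_k\},\tag{1}$$

which preserves the invariant. Moreover, the cover of a resolvent lies in the union of the covers of the two clauses resolved. Thus every clause obtained or derived covers only solutions already covered by calls.

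Let $m$ be the level of $t$. The first $m$ clauses stay in place throughout its subtree. At $t_j$ the family has exactly one further clause $C$. Put $B_j=C\setminus U$ and let $\nu_j$ be its marked predicate. Then (a) follows from (1), and (b) from the observation on covers.

For (c), associate with each iteration the nonempty cover of its context together with its block. These sets are pairwise disjoint. Indeed, the context of a proper descendant of $t$ contains the complement of a predicate of $B$. Also, for $i<j$, contexts in the subtree of $t_i$ contain $\nu_j$, while those in the subtree of $t_j$ contain $\bar\nu_j$. This bounds the number of iterations. Finally, the last iteration in the subtree of $t$ has $k\le m$, so it derives a clause $R\subseteq U$. □

For an ordering $\gamma_1,\dots,\gamma_g$ of $B$, write

$$Q_i=U\cup\{\gamma_1,\dots,\gamma_i\},\qquad P_i=Q_{i-1}\cup\{\bar\gamma_i\}.$$

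We call $P_1,\dots,P_g$ the **pieces**. Their covers partition $X(U)\setminus X(U\cup B)$ according to the first predicate violated.

**Remark 1.** By Proposition 1(a), $B$ can be ordered so that each $B_j$ is an initial segment ending with $\nu_j$. The context of each child is then a piece. Some pieces may be skipped.

**Remark 2.** Suppose that every clause obtained in Step 1 contains its context. Then Step 2.2 gives $R=U_m\setminus\{\bar\mu_1,\dots,\bar\mu_m\}$, so a block loses only its marked predicate at each update. For any ordering of $B$, marking $\gamma_g,\dots,\gamma_1$ in turn makes $P_g,\dots,P_1$ the contexts of the children.

## 3. Simulating a Branch and Bound tree

We arrange for all duplicated work to fall in the smaller subtree. Recurrences of this kind are familiar from Ehrenfeucht and Haussler [4]. For boxes we first fix the branching variable at a single value, as Land and Doig [7] did.

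**Theorem 1.** *If there is a Branch and Bound tree with $L$ leaves, then there is a run without recalls that has at most $L^{(1+\log L)/2}$ iterations. If $\mathcal X$ is a product of integer intervals and the predicates are all the bounds on single variables, there is such a run with at most $L^{\log3}$ iterations.*

PROOF. We always return $S=U\cup B$ and use Remark 2. Let $X(U)\neq\emptyset$ be closed by a tree with $\ell$ leaves. We bound the size of the subtree of an iteration with context $U$ by induction on $\ell$.

If $\ell=1$, take $B=\emptyset$. If the root predicate is constant on $X(U)$, pass to the appropriate subtree. Otherwise let $\gamma$ lead to a subtree $T_1$ with $p\le\ell/2$ leaves, and let $\bar\gamma$ lead to $T_2$.

*Arbitrary predicates.* Choose $y\in X(U\cup\{\bar\gamma\})$. Starting with $B=\{\gamma\}$, walk down $T_1$. At each node let $\delta$ be the branch satisfied by $y$. If $X(U\cup B\cup\{\delta\})\neq\emptyset$, add $\delta$ to $B$ and follow that branch. Otherwise follow the other branch and add nothing.

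At the leaf, $X(U\cup B)$ is nonempty and fathomed, and $|B|\le p$. Delete predicates from $B$ one at a time, as long as this is possible without changing $X(U\cup B)$. The result is independent. It still contains $\gamma$, because $y$ satisfies all the other predicates.

Put $\gamma$ first. The first piece is closed by $T_2$, and the at most $p-1$ others by $T_1$. The function $\Phi(\ell)=\ell^{(\log\ell-1)/2}$ is nondecreasing on the positive integers and satisfies $p\,\Phi(p)=\Phi(2p)$. By induction, the number of iterations is at most

$$1+(p-1)p\,\Phi(p)+(\ell-p)\Phi(\ell-p)\le p\,\Phi(2p)+(\ell-p)\Phi(\ell)\le\ell\,\Phi(\ell).$$

*Bounds.* Let $\alpha=\log 3$. We show by induction that there is an ordered independent set $B$, with $X(U\cup B)$ fathomed, whose pieces are closed by trees with $\ell_1,\dots,\ell_g$ leaves, where $1+\sum\ell_i^\alpha\le\ell^\alpha$. The bound on the iterations then follows.

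By symmetry, let $\gamma$ be $x_j\le c$. Begin $B$ with $\gamma$, followed by $x_j\ge c$ if some solution in $X(U)$ has $x_j<c$. This leaves the slice $x_j=c$, which is closed by $T_1$. Append the set given by induction for this slice.

The appended set is independent on the slice, so it contains no bound on $x_j$. Since $X(U)$ is a box, $B$ is independent over $U$. The sum is at most $(\ell-p)^\alpha+2p^\alpha$. This is a convex function of $p$ equal to $\ell^\alpha$ at $p=0$ and at $p=\ell/2$, so it is at most $\ell^\alpha$. □

## 4. A hard search space

A solution will describe a path in a tree of *modules*. Branch and Bound finds this path by testing variables called *switches*. Resolution Search can normally select a module by its switch only together with many *locks*, and each lock makes it explore that module once more. If it avoids the switches, it duplicates work on the other modules. Further variables, the *guards*, prevent it from sharing work between the copies.

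### 4.1. The solutions

Fix an integer $\kappa\ge2$, and put

$$K=4\kappa+7,\qquad D=2^{\kappa+1},\qquad h=\lceil\kappa/\log\kappa\rceil.$$

The **modules** are the vertices of a complete $K$-ary tree, with leaves at height $0$ and root at height $h+1$. A non-root module $u$ has two kinds of **relatives**:

- its proper ancestors other than the root, whose possible **labels** are the pairs $(w,i)\in\{0,1\}\times\{1,\dots,D\}$;
- the siblings of $u$ and of its ancestors, whose possible labels are $0$ and $1$.

The root owns no variables. Every other module $u$ owns the following binary variables:

- a **switch** $s_u$ and two **flags** $a_u,b_u$;
- $D$ **locks** $q_{u,1},\dots,q_{u,D}$;
- a pair of **$\sigma$-guards with index $(v,\lambda)$**, for each $\sigma\in\{0,1\}$, each relative $v$, and each possible label $\lambda$ of $v$.

Let $W_u$ be the set of variables owned by proper descendants of $u$. Let $V_u$ consist of $W_u$ and the variables owned by $u$. For $w,\sigma\in\{0,1\}$, define these assignments to $V_u$:

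| Pattern | $s_u$ | $a_u$ | $b_u$ | 0-guards of $u$ | rest of $V_u$ |
|---|---|---|---|---|---|
| $\mathrm{idle}(w)$ | $0$ | $w$ | $w$ | $w$ | $w$ |
| $\mathrm{core}(w,\sigma)$ | $\sigma$ | $1$ | $0$ | $0$ | $w$ |

**Definition 4.** A solution in $\mathcal X$ is obtained by choosing a non-root module $u$, called its **end**, choosing a label for each relative of $u$, and setting the variables as follows.

1. For a relative $v$ with label $w$, the set $V_v$ receives $\mathrm{idle}(w)$. We call $v$ **idle**.
2. For an ancestor $v$ with label $(w,i)$, the variables owned by $v$ are set as in $\mathrm{core}(w,1)$, except that $q_{v,i}=1-w$.
3. The set $V_u$ receives some pattern $\mathrm{core}(w,\sigma)$, with at most one variable flipped. The flipped variable may be a $\sigma$-guard of $u$ whose index $(v,\lambda)$ agrees with the label chosen for $v$. If $\sigma=1$, it may instead be a lock of $u$.

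It is a **core solution** if nothing is flipped in item 3. A solution **passes through** its end and the ancestors of its end. Two solutions lie in the same **cell** if they have the same end $u$ and agree on $V_u$.

The non-root modules that a solution passes through are exactly those with flags $(1,0)$. Hence the solution determines its end and its labels.

The predicates are $y=0$ and $y=1$ for the variables $y$. They are distinct as functions on $\mathcal X$. Indeed, each variable other than a flag can be flipped alone in some solution, and any two flags take at least three pairs of values.

Inspection of Definition 4 gives four properties of every solution.

- **(X1)** If the variables of $W_v$ are not all equal, then $v$ is a proper ancestor of the end.
- **(X2)** If $s_u=0$, then all variables of $V_u$ other than the switch, flags and 0-guards of $u$ are equal.
- **(X3)** If all locks of $u$ equal $w$, then all variables of $W_u$ equal $w$.
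- **(X4)** If the two guards in a pair owned by $u$ with index $(v,\lambda)$ differ, then $u$ is the end and $v$ has label $\lambda$.

### 4.2. The constraints

**Proposition 2.** *There are $2^{O(\kappa)}$ variables. There is a tree $T$ with $2^{O(\kappa)}$ leaves such that the solutions reaching any one leaf lie in one cell.*

PROOF. There are at most $K^{h+2}=2^{O(\kappa)}$ modules, each with at most $G=8(h+1)(D+K)$ guards. This bounds the number of variables. Item 3 of Definition 4 allows at most $M=4(1+D+G)$ assignments to $V_u$.

We define a stage for each module $v$, starting at the root. On entering the stage of a non-root module $v$, we know that the solution passes through $v$ and has $s_v=1$.

Branch on the switches of the children of $v$, if it has any. They are all 0, or all 1, or exactly one switch $s_u$ is 1. In the last case the solution passes through $u$, and we enter the stage of $u$. In all other cases the end is $v$ or a child of $v$. We then branch until all of $V_v$ is known, which determines the cell.

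Throughout, we skip variables that are constant on the remaining solutions. The leaves created in stage $v$ thus correspond to distinct restrictions to $V_v$ of solutions ending at $v$ or at a child of $v$. There are at most $M+2D\cdot K\cdot2^{K-1}M=2^{O(\kappa)}$ of these. Summing over the modules completes the proof. □

For each root-to-leaf clause $C$ of $T$, impose the constraint

$$\sum_{(y=0)\in C}y+\sum_{(y=1)\in C}(1-y)\ \ge\ \tfrac12.\tag{2}$$

The right-hand side is a device of Chvátal, Cook and Hartmann [3]. Every 0-1 vector violates the constraint of the leaf it reaches, so the problem is infeasible.

Declare $Y\subseteq\mathcal X$ fathomed if no point of the convex hull of $Y$ satisfies all the constraints (2). This test is at least as strong as any linear programming relaxation that describes $Y$ by valid inequalities and adds (2).

**Proposition 3.** *The tree $T$ is a Branch and Bound tree, and every fathomed set lies in one cell.*

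PROOF. Fixing the variables along a path of $T$ makes the left-hand side of its constraint zero. Thus even the ordinary linear relaxation discards each leaf.

If two solutions reach different leaves, then each left-hand side in (2) is at least 1 at one of them and at least 0 at the other. Their midpoint satisfies all the constraints. Hence a fathomed set reaches only one leaf. □

## 5. Guards and switches

Fix any run on this problem.

### 5.1. The effect of the guards

**Lemma 1.** *Let $x$ be a core solution with end $u$. Let $t$ be an iteration whose context has no predicate on $V_u$, and use the notation of Proposition 1. If a call in the subtree of $t_j$ covers $x$, then $x$ satisfies $B_j\setminus\{\nu_j\}$.*

PROOF. Suppose that the call returns $S$ and that $x$ violates some $\gamma\in B_j\setminus\{\nu_j\}$. The context of the call contains $\gamma$, so some solution in $X(S)$ satisfies $\gamma$. That solution is in the cell of $x$ by Proposition 3. Hence $\gamma$ concerns a variable outside $V_u$.

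Among the solutions with end $u$, this variable is determined by the label of one relative $v$. Let $\lambda$ be the label of $v$ in $x$, and let $\sigma$ be the value of $s_u$ in $x$. Consider the two $\sigma$-guards of $u$ with index $(v,\lambda)$. Let $\varepsilon,\varepsilon'$ be the predicates fixing them at their values in $x$.

Flipping either guard in $x$ gives a solution in another cell, so $\varepsilon,\varepsilon'\in S$. The two guards are equal in $x$, so (X4) gives

$$\text{no solution satisfies }\gamma\text{ and exactly one of }\varepsilon,\varepsilon'.\tag{3}$$

Follow the contexts from $t$ through $t_j$ down to the call, and finally add the block of the call. Each step adds to a clause $U'$ a set $B'$ independent over $U'$, with at most one of its predicates complemented. At every step $\gamma\in U'\cup B'$. Neither $\varepsilon$ nor $\varepsilon'$ is present at the start. Consider the first step after which both are present.

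Suppose that one of them, say $\varepsilon'$, is the complemented predicate of this step. Then $U'\cup B'$ contains $\gamma$, $\varepsilon$ and $\bar\varepsilon'$. Its cover is nonempty, contrary to (3).

Otherwise both belong to $U'\cup B'$, and one of them, say $\varepsilon'$, belongs to $B'$. Independence gives a solution satisfying $\gamma$, $\varepsilon$ and $\bar\varepsilon'$, again contrary to (3). □

**Definition 5.** A core solution with end $u$ is **guarded** at an iteration with context $U$ if it lies in $X(U)$ and $U$ has no predicate on $V_u$.

**Lemma 2.** *Let $x$ be guarded at iteration $t$. Then no call before $t$ covers $x$. Moreover, either $t$ is a call covering $x$, or $x$ satisfies the context of a child of $t$.*

PROOF. Suppose that a call $t'<t$ covers $x$. If $t'$ is an ancestor of $t$, then the context of $t$ contains the complement of a predicate returned at $t'$. This is impossible, since $x$ satisfies both.

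Otherwise, use the notation of Proposition 1 at the last common ancestor of $t'$ and $t$. Its context has no predicate on $V_u$, where $u$ is the end of $x$. The iterations $t'$ and $t$ lie in the subtrees of its $i$th and $j$th children, with $i<j$. Then $x$ violates $\nu_j\in B_i\setminus\{\nu_i\}$, contrary to Lemma 1.

By Proposition 1(c), the first call covering $x$ therefore lies in the subtree of $t$. If it is not $t$ itself, it lies in the subtree of some child $t_j$. Now use the notation of Proposition 1 at $t$. By Lemma 1, $x$ satisfies $B_j\setminus\{\nu_j\}$. By Proposition 1(b), it does not satisfy all of $B_j$. Hence it satisfies the context of $t_j$. □

### 5.2. Blocks containing a switch

**Lemma 3.** *Let $u$ be a child of $v$, and let $B$ be independent over $U$. Suppose that $B$ contains $(s_u=\sigma)$, and that $U\cup B$ contains another predicate $(y=0)$ with $y\in W_v$. Then $X(U\cup B)$ contains a core solution with end $u$.*

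PROOF. By independence, there are solutions $x^0$ and $x^1$, with $s_u=0$ and $s_u=1$ respectively, that satisfy all the other predicates of $U\cup B$.

In $x^1$ we have $y=0$ and $s_u=1$. By (X1), $v$ is a proper ancestor of the end of $x^1$. Since $u$ is not idle, $x^1$ passes through $u$. Thus the flags and 0-guards of $u$ have their core values in $x^1$.

By (X2), the remaining variables of $V_u\setminus\{s_u\}$ have a common value $w$ in $x^0$. Replace the assignment to $V_u$ in $x^1$ by $\mathrm{core}(w,\sigma)$. This gives a core solution with end $u$. It agrees with $x^0$ or $x^1$ on each variable other than $s_u$, so it satisfies $U\cup B$. □

## 6. The lower bound

We assign a score to each context, in the spirit of the Prover–Delayer games of Pudlák and Impagliazzo [9]. Since a small tree exists, the score has to be analysed one whole block at a time.

**Definition 6.** Let $A$ be a nonempty set of sibling modules, and put $V_A=\bigcup_{u\in A}V_u$. The set $A$ is **free** for a clause $Q$ if $Q$ has no predicate on $V_A$ and some solution in $X(Q)$ passes through a member of $A$.

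**Remark 3.** A solution passing through a member of $A$ can be **rearranged** by changing only variables of $V_A$. We may make any member of $A$ the end, give it any core pattern, and make the other members idle with any labels. For an idle module $u$, the choice of label gives either value to any one variable of $V_u\setminus\{s_u\}$.

**Lemma 4.** *Let $A$ be free for the context $U$ of iteration $t$. Order the block $B$ as in Remark 1. Let $A'$ be a nonempty subset of $A$, or the set of children of a non-leaf member of $A$.*

*(a) The solutions of $X(U\cup B)$ that are guarded at $t$ lie in one cell. In particular, $A'$ is not free for $U\cup B$.*

*(b) If $A'$ is free for $P_i$, then $P_i$ is the context of a child of $t$.*

*(c) The block contains at most one predicate $(s_u=0)$ with $u\in A$.*

*(d) If $A'\subseteq A$ is free for $Q_p$ and $|A'|\ge3$, then some subset of $A'$ with at least $|A'|-2$ members is free for a piece $P_j$ with $j>p$.*

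PROOF. (a) If the clause obtained at $t$ covers a guarded solution, then $t$ is not a recall, by Lemma 2. Proposition 3 then applies. If $A'$ were free for $U\cup B$, rearranging would give guarded solutions in different cells.

(b) The cover of $P_i$ contains a guarded solution, and this solution violates $\gamma_i$. By Lemma 2 it satisfies the context of a child. That context is a piece, and distinct pieces have disjoint covers.

(c) Given two such predicates, Lemma 3 applies to each of them. It gives guarded solutions in $X(U\cup B)$ with different ends, contrary to (a).

(d) Let $\gamma_q$ be the first predicate after $\gamma_p$ that concerns $V_{A'}$ and is not of the form $(s_u=0)$ with $u\in A'$. If there is none, put $q=g$. By (c), the predicates $\gamma_{p+1},\dots,\gamma_q$ concern $V_u$ for at most two members $u$ of $A'$. Let $A''$ consist of the other members.

Choose $x\in X(Q_p)$ passing through a member of $A''$. If the predicate sought above exists, choose the label of the idle member concerned so that $x$ violates it. If it does not exist, $x$ still violates one of $\gamma_{p+1},\dots,\gamma_g$, by (a) applied to $A''$. In both cases, the first predicate $\gamma_j$ violated by $x$ has $p<j\le q$, and $A''$ is free for $P_j$. □

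Let $A$ be a set of children of $v$, each of height $d$. Put $\zeta=1$ if $Q$ contains a predicate $(y=0)$ with $y\in W_v$, and $\zeta=0$ otherwise. Define the **score**

$$\psi(A,Q)=\kappa d+\frac{|A|+3\zeta-K-3}{4}\ \le\ \kappa d.$$

Losing a member of $A$ costs $1/4$, and adding predicates to $Q$ never lowers $\zeta$. Let $N(t)$ be the number of calls in the subtree of iteration $t$.

**Lemma 5.** *If $A$ is free for the context $U$ of iteration $t$, then $N(t)\ge2^{\psi(A,U)}$.*

PROOF. We use backward induction on $t$, and for fixed $t$, induction on $d$. Write $\psi=\psi(A,U)$.

If $d=0$, then $\psi\le0$. Some solution is guarded at $t$, so Lemma 2 and Proposition 1(c) give $N(t)\ge1$.

If $d\ge1$ and $|A|\le4$, then $\psi\le\kappa(d-1)-3/4$. The $K$ children of any member of $A$ form a free set for $U$ with at least this score, and induction on $d$ applies.

Assume now that $d\ge1$ and $|A|\ge5$, and order the block as in Remark 1. By Lemma 4(b), every piece found below is the context of a child, so the induction hypothesis applies to it.

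Let $\gamma_i$ be the first predicate of the block on $V_A$, and put $i=g+1$ if there is none. Suppose that $A$ is not free for $Q_{i-1}$. By Lemma 4(a), this includes the case $i=g+1$. A solution of $X(U)$ passing through a member of $A$ then lies in $X(P_j)$ for some $j<i$. The set $A$ is free for $P_j$ with score at least $\psi$, and we are done.

We may therefore assume that $A$ is free for $Q_{i-1}$ and that $\gamma_i$ concerns $V_u$, with $u\in A$. There are four cases, in which $\zeta$ refers to $U$.

*Case 1: $\gamma_i$ does not concern $s_u$.* By Remark 3, $A\setminus\{u\}$ is free for both $P_i$ and $Q_i$. Lemma 4(d) gives a later piece with a free set of at least $|A|-3$ members. Both scores are at least $\psi-3/4$, so $N(t)\ge2\cdot2^{\psi-3/4}\ge2^\psi$.

*Case 2: $\gamma_i$ concerns $s_u$, and $\zeta=0$.* One of $P_i$ and $Q_i$ contains $(s_u=0)$, and $A\setminus\{u\}$ is free for it. If it is $Q_i$, apply Lemma 4(d). Either way, we obtain a piece that contains $(s_u=0)$ and has a free set of at least $|A|-3$ members. For this piece $\zeta=1$, so its score is at least $\psi$.

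*Case 3: $\gamma_i$ is $(s_u=0)$, and $\zeta=1$.* Lemma 3 gives a core solution $x\in X(U\cup B)$ with end $u$. Some later predicate concerns $V_A$. Otherwise, rearranging $x$ would show that $A\setminus\{u\}$ is free for $U\cup B$, contrary to Lemma 4(a).

Let $\gamma_j$ be the first such predicate. It concerns $V_{u'}$ for some $u'\in A$, possibly $u'=u$. It is not $(s_{u'}=1)$, because $x$ satisfies it. It is not $(s_{u'}=0)$, by Lemma 4(c).

Rearranging $x$ now shows that $A\setminus\{u,u'\}$ is free for both $P_j$ and $Q_j$. Lemma 4(d) gives a later piece with a free set of at least $|A|-4$ members. Both scores are at least $\psi-1$, so $N(t)\ge2^\psi$.

*Case 4: $\gamma_i$ is $(s_u=1)$, and $\zeta=1$.* Lemma 3 gives a solution $x\in X(U\cup B)$ with end $u$ and pattern $\mathrm{core}(w,1)$. It is guarded, so $t$ is a call and $X(U\cup B)$ lies in the cell of $x$. Flipping a lock of $u$ in $x$ gives a solution in another cell. Since $U$ has no predicate on $V_u$, the block contains all $D$ predicates $(q_{u,l}=w)$.

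The block has no predicate on $W_u$. Such a predicate would hold at $x$, and would therefore fix its variable at $w$. By (X3) it would follow from the predicates on the locks, contrary to independence.

For each $l\le D$, modify $x$ by giving $u$ the label $(w,l)$ and taking a child of $u$ as the end. Only $q_{u,l}$ and variables of $W_u$ change. The new solution thus violates $(q_{u,l}=w)$ and no other predicate of $U\cup B$. Hence the $K$ children of $u$ form a free set for the piece belonging to this lock. These $D$ pieces are distinct, so

$$N(t)\ge D\cdot2^{\kappa(d-1)-3/4}\ge2^{\kappa d}\ge2^\psi.\qquad\square$$

**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large $L$, there are a set $\mathcal X\subseteq\{0,1\}^n$ with $n\le L$ and a system of at most $L$ linear inequalities, infeasible on $\mathcal X$, such that, for the predicates $y=0$, $y=1$ and the convex hull test of Section 4.2:*

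- *there is a Branch and Bound tree with at most $L$ leaves;*
- *every run of the procedure of Section 2, with any marks and any number of recalls, makes at least $L^{c\log L/\log\log L}$ calls.*

PROOF. By Proposition 2, there is a constant $c_0$ such that the numbers of variables and of leaves are at most $2^{c_0\kappa}$. Take $\kappa=\lfloor(\log L)/c_0\rfloor$. Proposition 3 gives the tree.

The children of the root module form a free set for the empty context, with score $\kappa h-3/4$. By Lemma 5, every run makes at least $2^{\kappa^2/\log\kappa-1}$ calls. This is $L^{\Omega(\log L/\log\log L)}$. □

By Theorems 1 and 2, the worst case over problems with a tree of at most $L$ leaves requires $2^{(\log L)^{2+o(1)}}$ calls in the best run, with or without recycling.

## 7. Relaxing the path-like condition

Condition 2 of Definition 2 ensures that the next context has a nonempty cover whichever predicate is marked. Giving up this freedom removes the loss.

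**Definition 7.** In an **ordered run**, Step 1 returns a clause together with an ordering of its block. Condition 2 is replaced by the weaker requirement that every piece have a nonempty cover. In Step 3, the marked predicate is the last member of $R\setminus U_{k-1}$ in the ordering of the block from which this set came.

**Theorem 3.** *In an ordered run, every context has a nonempty cover, and the calls cover $\mathcal X$ within $|\mathcal X|$ iterations. If there is a Branch and Bound tree with $L$ leaves, then some ordered run without recalls has at most $L$ iterations.*

PROOF. The proof of Proposition 1 does not use condition 2, so it applies to ordered runs. If $\gamma_i$ is the last member of $B_j$, then the context of $t_j$ is a subset of the clause $P_i$. Its cover is therefore nonempty. This proves the first statement.

Let $X(U)\neq\emptyset$ be closed by a tree with $\ell$ leaves. Contract the nodes at which one branch receives no solution of $X(U)$. Take any root-to-leaf path as the ordered block $B$, and return $U\cup B$.

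The pieces have nonempty covers. They are closed by the subtrees hanging from the path, which have at most $\ell-1$ leaves in total. Remark 2 and induction give at most $\ell$ iterations. □

**Remark 4.** On the full cube with the usual predicates, condition 1 of Definition 2 implies condition 2, so an ordered run is an ordinary run. The tree $T$ of Section 4 also closes the full cube for the constraints (2). Resolution Search can therefore refute these constraints on $\{0,1\}^n$ with at most $L$ calls, although it needs superpolynomially many on the subset $\mathcal X$.

We have not closed the gap of $\log\log L$ between the exponents in Theorems 1 and 2. We also leave open the best exponent for integer boxes, which is at most $\log3$.
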